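# The Limits of Exact Inference in Cluster Randomized Trials with Noncompliance: A Study of Similar Tests and Median-Unbiased Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Policy experiments often randomize whole villages or schools, whose members then decide whether to take up the program. For the complier average causal effect in such trials, Kang and Keele (2018) give a test that is exact when all clusters share one effect, and an estimator that is centered to first order when they do not. We determine how far these guarantees can be strengthened when outcomes may be any real numbers. First, suppose a test has null rejection probability equal to $\alpha$ on some neighborhood of constant effects, however thin. We prove that its power is at most $2\alpha$ against every alternative. This bound is sharp when the arms contain equally many clusters. With unequal arms and a complier in every cluster, the power is identically $\alpha$. Second, suppose the arms are equal, noncompliance is one-sided, and every assignment treats a complier. Then the Kang–Keele estimator is the only estimator that is median-unbiased near constant effects and returns $t$ when outcomes equal $t$ times treatment receipt. If cluster sizes differ, every such median-unbiased estimator, whether or not it returns $t$, depends on the origin of the outcome scale. With unequal arms, no median-unbiased estimator exists, even under full compliance. These results do not rule out conservative or asymptotic inference.

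## 1. Introduction

Public programs are often evaluated by randomizing clusters of people, only some of whom take up the program. The usual target is then the complier average causal effect (CACE). Since clusters can be few and unequal in size, investigators value methods whose properties follow exactly from the randomization.

One example is the smartcard payment trial of Muralidharan et al. (2016), in which 112 of 157 clusters were assigned to treatment. Kang and Keele (2018) used it to motivate an analysis based on cluster totals. Unlike cluster averages and two-stage least squares (TSLS), their estimator always has first-order expectation equal to the CACE. They also gave an exact permutation test, which requires the complier effect to be the same in every cluster. This leaves two natural questions. Can the test remain exact when cluster effects differ, at least slightly? Can the estimator be centered exactly, preferably without depending, as theirs does, on the origin of the outcome scale?

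Existing positive results offer other guarantees. Wu and Ding (2021) and Aronow et al. (2024) obtain exactness under constant effects and asymptotic validity otherwise. Sudijono et al. (2026) show that Fisher's exact test keeps its level under a zero average effect in balanced experiments. Caughey et al. (2023) give conservative tests when all effects lie below a bound.

The closest negative results concern independent sampling. Bahadur and Savage (1956) rule out useful tests of an unrestricted mean. Their argument hides an extreme value, which is not possible when effects are nearly constant. Hoeffding (1977) shows that similar tests of a mean are trivial in rich nonparametric families, and Linnik (1968) studies the existence of similar tests in parametric families. Dutz and Zhang (2025) determine which hypotheses admit tests built from a transformation group. We know of no earlier characterization of exact tests or median-unbiased estimators for a finite-population average effect.

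In this paper, we answer both questions for real-valued outcomes, allowing nonlinear and randomized procedures. We first show that exactness under arbitrarily small heterogeneity limits power to $2\alpha$. We then classify the median-unbiased estimators under equal arms and one-sided noncompliance, which gives uniqueness and minimax properties for the estimator of Kang and Keele. With clusters of size one and full compliance, the testing results apply to Neyman's weak null. Proofs are in the supplementary materials.

## 2. Review of the Design and the Estimand

### 2.1 Notation

There are $J$ clusters of sizes $n_1,\dots,n_J$, with $n$ units in all. Let $Z_j$ indicate that cluster $j$ is assigned to treatment. Let $\mathcal Z$ be the set of assignments that treat $m$ clusters, where $0<m<J$. The arms are *equal* if $m=J/2$. We write $\mathbf z^c=\mathbf 1-\mathbf z$, and $n_T$ and $n_C$ for the numbers of units in the two arms.

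Unit $i$ of cluster $j$ has treatment receipt $D_{ji}\in\{0,1\}$ and outcome $Y_{ji}\in\mathbb R$. These form vectors $\mathbf D$ and $\mathbf Y$, with cluster totals $D_j$ and $Y_j$.

### 2.2 Assumptions

The first two assumptions hold throughout.

**Assumption 1 (Randomization).** The population is fixed, and $\mathbf Z$ is uniform on $\mathcal Z$.

**Assumption 2 (Instrument).** There is no interference and the exclusion restriction holds. Each unit is a complier, a never-taker or an always-taker, and there are $N\ge1$ compliers.

We call the list of unit types the *compliance pattern*, and let $J_0$ be the number of clusters without compliers. Given the pattern, a population is a pair $(\mathbf b,\mathbf e)\in\mathbb R^n\times\mathbb R^N$ of baseline outcomes and complier effects. A complier has $Y_{ji}=b_{ji}+Z_je_{ji}$, and any other unit has $Y_{ji}=b_{ji}$.

We invoke a third assumption only where stated.

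**Assumption 3 (One-Sided Noncompliance).** There are no always-takers, and $J_0<m$.

The condition $J_0<m$ says that every assignment treats some complier.

### 2.3 Exactness Near Homogeneity

The CACE $\tau$ is the mean of $\mathbf e$. For a cluster with compliers, $\tau_j$ is the mean of their effects. Following Kang and Keele, we consider

$$H_0:\tau=\tau_0,\qquad H_{00}:\tau_j=\tau_0\ \text{ for every cluster with compliers}.$$

For a given pattern, a property holds *near homogeneity* if it holds on some open set of pairs $(\mathbf b,\mathbf e)$ containing every pair with constant $\mathbf e$. For any $\epsilon>0$, one such set is

$$\mathcal P_\epsilon=\{(\mathbf b,\mathbf e):\max_j|\tau_j-\tau|<\epsilon\}.$$

Much thinner sets are allowed, but all baselines must be included.

Procedures are Borel functions of $(\mathbf Z,\mathbf D,\mathbf Y)$ and, possibly, of independent randomization. They may use cluster sizes and fixed covariates. A test $\varphi\in[0,1]$ has power $\beta(\mathbf b,\mathbf e)=\mathrm E\varphi$. It is *exact*, or similar, at level $\alpha$ on a set of populations if $\beta=\alpha$ at every member that satisfies $H_0$.

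Estimators are real-valued. An estimator is *median-unbiased* if $\mathrm P(\hat\tau<\tau)=\mathrm P(\hat\tau>\tau)$. Define

$$\Phi(t)=\mathrm P(\hat\tau<t\mid\mathbf Z,\mathbf D,\mathbf Y)+\tfrac12\mathrm P(\hat\tau=t\mid\mathbf Z,\mathbf D,\mathbf Y).$$

This function determines the law of $\hat\tau$ given the data, and median-unbiasedness means $\mathrm E\,\Phi(\tau)=1/2$. Section 5.3 treats the weaker requirement that $\tau$ be a median of $\hat\tau$.

## 3. Review of Extant Methods

Kang and Keele use the statistic

$$T(t)=\frac1m\sum_jZ_j(Y_j-tD_j)-\frac1{J-m}\sum_j(1-Z_j)(Y_j-tD_j).$$

Their estimator $\hat\tau_{\rm AE}$ solves $T(t)=0$. Thus it divides the difference between arms in mean outcome totals by the corresponding difference for treatment receipt. The estimator $\hat\tau_{\rm CL}$ uses cluster averages in place of totals, and $\hat\tau_{\rm TSLS}$ uses averages over all units in each arm.

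Under $H_{00}$, the totals $Y_j-\tau_0D_j$ do not depend on the assignment. The permutation test based on $T(\tau_0)$, randomized at its critical value, is therefore exact (Kang and Keele, 2018, Proposition 5). If $J_0=0$ and $\alpha\ge1/\binom Jm$, its upper-tailed version has power one once the common effect is large enough.

With equal arms, let $R=\sum_j(2Z_j-1)Y_j$, so that $mT(t)=R-t\sum_j(2Z_j-1)D_j$. Evaluating $T$ at two opposite assignments gives

$$T_{\mathbf z}(t)+T_{\mathbf z^c}(t)=N(\tau-t)/m.\tag{1}$$

Hence $T(\tau)$ is symmetric about zero in every population. Symmetry under equal allocation is familiar; see Hodges and Lehmann (1963) and, for a recent use, Chen et al. (2026). Our results are converses to it.

## 4. Properties of Exact Tests

Proposition 1 shows what exactness costs once any heterogeneity is allowed. It holds even if the investigator knows who the compliers are.

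**Proposition 1.** *Fix a compliance pattern, and suppose $\varphi$ is exact at level $\alpha$ near homogeneity.*

1. *We have $\beta=\alpha$ throughout $H_0$, and $\beta\le2\alpha$ for every $(\mathbf b,\mathbf e)$.*
2. *If $J_0<|J-2m|$, then $\beta=\alpha$ for every $(\mathbf b,\mathbf e)$.*
3. *If $m=J/2$ and the noncompliers' outcomes are held fixed, then $\beta$ is the power function of a test that uses only $\mathbf Z$ and $T(\tau_0)$.*

*For $m=J/2$ and $\alpha\le1/2$, the test $\alpha\{1+\operatorname{sign}T(\tau_0)\}$ is exact for all populations and attains power $2\alpha$.*

For the smartcard allocation, $|J-2m|=67$. Unless at least 67 clusters have no compliers, a 5% test that is exact near homogeneity rejects with probability 5%, however large the effect is. In contrast, a test that is exact only under $H_{00}$ can have power one.

**Corollary 1.** *Fix a compliance pattern. Suppose a confidence set has coverage exactly $1-\alpha$ near homogeneity. Then, in every population with that pattern, it contains any given number with probability at least $1-2\alpha$, and it is unbounded with probability at least $1-2\alpha$.*

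Unbounded confidence sets are usually associated with weak instruments (Dufour, 1997). Corollary 1 applies even when everyone complies.

Exactness can also be replaced by the classical requirement that a test be unbiased.

**Corollary 2.** *Fix a compliance pattern and $\epsilon>0$. Suppose that, on $\mathcal P_\epsilon$, a test has $\beta\le\alpha$ when $\tau=\tau_0$ and $\beta\ge\alpha$ when $\tau_0<\tau<\tau_0+\epsilon$. Then, for every $\mathbf e$ and Lebesgue-almost every $\mathbf b$, we have $\beta\le2\alpha$, with $\beta=\alpha$ if $J_0<|J-2m|$.*

Two restrictions matter here. First, conservative tests escape these bounds. The upper-tailed permutation test of the value $\tau_0+\epsilon$ has level at most $\alpha$ for $H_0$ on $\mathcal P_\epsilon$ (Caughey et al., 2023), and it can have power one. Second, Proposition 1 needs unrestricted outcomes. If outcomes have known bounds, then $\alpha+\eta T(\tau_0)$ is a nontrivial exact test for small $\eta>0$, for any $m$.

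## 5. Properties of Median-Unbiased Estimators

### 5.1 Equal Arms

Proposition 2 describes all median-unbiased estimators. Each one inverts a family of tests based on $T$.

**Proposition 2.** *Let $m=J/2$. Suppose $\hat\tau$ is median-unbiased near homogeneity for every pattern satisfying Assumption 3. Then there are functions $\Psi_{\mathbf z}(r,t)$ such that*

$$\Phi(t)=\Psi_{\mathbf Z}(T(t),t),\qquad \Psi_{\mathbf z}(r,t)+\Psi_{\mathbf z^c}(-r,t)=1,\tag{2}$$

*for all $r$ and $t$ and every data set that these patterns can produce. Each $\Psi_{\mathbf z}$ is nonincreasing in $r$, with limit $1$ at $-\infty$ and $0$ at $+\infty$.*

*Conversely, any estimator satisfying (2), including $\hat\tau_{\rm AE}$, is median-unbiased in every population satisfying Assumption 3.*

In particular, given $\mathbf Z$ and $\mathbf D$, such an estimator can use the $n$ outcomes only through the single number $R$.

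**Corollary 3.** *Under the hypotheses of Proposition 2, the following hold.*

1. *(Uniqueness.) If $\hat\tau=t$ whenever $\mathbf Y=t\mathbf D$, then $\hat\tau=\hat\tau_{\rm AE}$.*
2. *(Dependence on the origin.) At any assignment with $n_T\ne n_C$, adding $c$ to every outcome sends $\hat\tau$ to $+\infty$ or $-\infty$ in probability as $c\to\infty$. Hence $\hat\tau$ cannot be invariant to the origin unless all clusters have the same size.*
3. *(Risk bound.) Take any population $(\mathbf b,\mathbf e)$ satisfying Assumption 3. Let $\mathcal F_t^\pm$ have the same pattern, baselines $\pm\mathbf b$, and effects $t\pm(e_{ji}-\tau)$. For every even, convex loss $\ell\ge0$,*
$$\sup_{t,\pm}\ \mathrm E_{\mathcal F_t^\pm}\,\ell(\hat\tau-t)\ \ge\ \mathrm E_{(\mathbf b,\mathbf e)}\,\ell(\hat\tau_{\rm AE}-\tau),$$
*and $\hat\tau_{\rm AE}$ attains equality.*

Both $\hat\tau_{\rm CL}$ and $\hat\tau_{\rm TSLS}$ return $t$ when $\mathbf Y=t\mathbf D$. With equal arms and Assumption 3, both are median-unbiased when all $\tau_j$ agree, because their errors then change sign between $\mathbf z$ and $\mathbf z^c$. By Corollary 3, they lose this property near homogeneity unless they coincide with $\hat\tau_{\rm AE}$.

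Table 1 shows that the loss can be complete. There are four clusters of sizes 10, 10, 20 and 60, and everyone complies. Each unit has outcome $30/n_j$ under treatment and $-30/n_j$ under control, so $\tau=2.4$.

**Table 1.** The three estimators at all six assignments, with $\tau=2.4$.

| Treated clusters | $\hat\tau_{\rm AE}$ | $\hat\tau_{\rm CL}$ | $\hat\tau_{\rm TSLS}$ |
|---|---|---|---|
| 1, 2 | 6.00 | 4.00 | 3.75 |
| 1, 3 | 4.00 | 4.00 | 2.86 |
| 2, 3 | 4.00 | 4.00 | 2.86 |
| 1, 4 | 1.71 | 4.00 | 2.86 |
| 2, 4 | 1.71 | 4.00 | 2.86 |
| 3, 4 | 1.50 | 4.00 | 3.75 |

The first estimator falls on each side of $\tau$ three times, while the other two exceed $\tau$ at every assignment. Rescaling the outcomes places this example in any $\mathcal P_\epsilon$.

### 5.2 Unequal Arms and Two-Sided Noncompliance

Neither equal arms nor one-sided noncompliance can be dropped.

**Proposition 3.**

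1. *For a pattern with $J_0<|J-2m|$, no estimator is median-unbiased near homogeneity.*
2. *Let $m=J/2$ and $n\ge2J$, and allow always-takers. No estimator is median-unbiased near homogeneity for all patterns with $J_0=0$.*
3. *Let $k=\min(m,J-m)$. For every estimator and pattern, $\inf_{\mathbf b,\mathbf e}\mathrm P(\hat\tau\ge\tau)\le k/J$. If $k$ divides $J$ and Assumption 3 holds, then $\mathrm P(\hat\tau_{\rm AE}\ge\tau)$ and $\mathrm P(\hat\tau_{\rm AE}\le\tau)$ are both at least $k/J$.*

Part 3 measures the failure when heterogeneity is unrestricted. With the smartcard allocation, every estimator falls below the CACE with probability over 71% in some population. This part only combines known ideas: the argument of Bahadur and Savage, and the partition argument of Manickam and Singhi (1988).

### 5.3 Ties and Bounded Outcomes

We say that $\tau$ is a *median* of $\hat\tau$ if $\mathrm P(\hat\tau<\tau)$ and $\mathrm P(\hat\tau>\tau)$ are both at most $1/2$. The first part below extends our conclusions to this definition. The second shows that, for continuous estimators, the obstruction also arises with bounded outcomes.

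**Proposition 4.**

1. *Replace "median-unbiased near homogeneity" by "has median $\tau$ throughout $\mathcal P_\epsilon$ for some $\epsilon>0$." Then parts 1 and 2 of Proposition 3 remain true, as does the last sentence of Corollary 3(2). Parts 1 and 3 of Corollary 3 remain true for nonrandomized estimators that are continuous in $\mathbf Y$.*
2. *Fix a pattern with $J_0=0$ and any open set $\mathcal O$ of populations. Let $\hat\tau$ be nonrandomized and continuous in $\mathbf Y$, with median $\tau$ throughout $\mathcal O$. If $\hat\tau=\tau$ at some assignment $\mathbf z$ for some population in $\mathcal O$, then $m=J/2$, and $\hat\tau=\tau$ at $\mathbf z^c$ for that population.*

## 6. Discussion

For real-valued outcomes, the homogeneity assumption behind the exact test of Kang and Keele cannot be relaxed to any neighborhood without reducing power to at most $2\alpha$. Investigators who allow effects to vary freely within such a neighborhood must accept conservative or approximate inference.

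Their estimator, on the other hand, has a stronger justification than its first-order expectation. Under equal arms and Assumption 3, it is exactly median-unbiased, and it is unique and minimax in the senses of Corollary 3. Subtracting predictions fixed before randomization preserves median-unbiasedness, since this only changes $\mathbf b$. Making the estimator invariant to the origin does not preserve it when cluster sizes differ. We have not determined the best tradeoff between precision and approximate median-unbiasedness.

## Supplementary Materials: Proofs

### A. Two Lemmas

The first lemma extends exactness from a neighborhood to all of $H_0$. Removing summands by finite differences is a classical device (Kagan et al., 1973).

**Lemma 1.** *For a fixed pattern, a test that is exact near homogeneity is exact for all $(\mathbf b,\mathbf e)$.*

*Proof.* Take a null population $(\mathbf b_0,\tau_0\mathbf 1+\boldsymbol\delta)$, so that $\boldsymbol\delta$ sums to zero. Put

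$$f(\mathbf b,s)=\beta(\mathbf b,\tau_0\mathbf 1+s\boldsymbol\delta)-\alpha.$$

We must show that $f(\mathbf b_0,1)=0$. By compactness, there is $s_0>0$ such that

$$f(\mathbf b,s)=0\quad\text{if }\ \|\mathbf b-\mathbf b_0\|_\infty\le\|\boldsymbol\delta\|_\infty\ \text{ and }\ 0\le s<s_0.\tag{3}$$

Set $\eta=s_0/|\mathcal Z|$. Let $\mathbf u_{\mathbf z}\in\mathbb R^n$ equal $\boldsymbol\delta$ on the compliers treated under $\mathbf z$, and zero elsewhere.

The function $f$ is an average of terms indexed by $\mathbf z$, and term $\mathbf z$ depends only on $\mathbf b+s\mathbf u_{\mathbf z}$. That term is therefore fixed by the shift operator

$$(S_{\mathbf z}g)(\mathbf b,s)=g(\mathbf b+\eta\mathbf u_{\mathbf z},\,s-\eta).$$

The shifts commute, so $\prod_{\mathbf z}(I-S_{\mathbf z})f=0$. Expanding the product gives

$$f(\mathbf b,s)=\sum_{\emptyset\ne A\subseteq\mathcal Z}(-1)^{|A|+1}f\Big(\mathbf b+\eta\sum_{\mathbf z\in A}\mathbf u_{\mathbf z},\ s-\eta|A|\Big).$$

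Start at $(\mathbf b_0,1)$ and apply this identity repeatedly to each term with $s\ge s_0$. Each step lowers $s$ by at least $\eta$ and keeps it nonnegative. It also preserves the bound $\|\mathbf b-\mathbf b_0\|_\infty\le(1-s)\|\boldsymbol\delta\|_\infty$. After finitely many steps, every term vanishes by (3). ∎

**Coordinates.** Fix the pattern and the noncompliers' outcomes, and number the compliers $1,\dots,N$. Let $x_i^1$ be the treated outcome of complier $i$, and let $x_i^0$ be *minus* the control outcome. Then $x$ ranges over $\mathbb R^{2N}$, and

$$s(x):=\sum_i(x_i^0+x_i^1)=N\tau.$$

An assignment induces a vector $w\in\{0,1\}^N$ of complier assignments, with probability $P(w)$. It reveals $x^w=(x_i^{w_i})_{i\le N}$. Let $R_w(x)$ be the sum of the entries of $x^w$, so that $R_w+R_{w^c}=s$. Averaging a test over the assignments that induce $w$, we can write its power as

$$G(x)=\sum_wP(w)\,g_w(x^w),\qquad 0\le g_w\le1.$$

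We take $g_w=0$ when $P(w)=0$.

We use the following standard fact (Hewitt and Ross, 1963, §17). Every abelian group has an *invariant mean*: a translation-invariant linear functional $M$ on its bounded real functions with $\inf f\le Mf\le\sup f$.

Fix such a mean on $V=\{v\in\mathbb R^N:\sum_iv_i=0\}$, and define

$$\psi_w(r)=M_v\,g_w(y+v)\quad\text{for any $y$ with }\textstyle\sum_iy_i=r.$$

By invariance, the choice of $y$ does not matter.

**Lemma 2.** *Suppose $G=\alpha$ on the hyperplane $s(x)=c$. Then:*

*(a) $G\le2\alpha$ everywhere.*

*(b) $G(x)=\sum_wP(w)\psi_w(R_w(x))$ everywhere.*

*(c) For each $w$, the sum $P(w)\psi_w(r)+P(w^c)\psi_{w^c}(c-r)$ does not depend on $r$.*

*Proof.* Put $H=G-\alpha$, and call $d=s(x)-c$ the level of $x$. Thus $H$ vanishes at level zero. Let $p_i$ and $q_i$ be the unit vectors for the coordinates $x_i^0$ and $x_i^1$. No assignment reveals both coordinates, so for all $\lambda$ and $\mu$,

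$$H(x)+H(x-\lambda p_i-\mu q_i)=H(x-\lambda p_i)+H(x-\mu q_i).\tag{4}$$

(a) Take $\lambda=\mu=d$. Both points on the right of (4) have level zero, so

$$H(x)=-H\big(x-d(p_i+q_i)\big).\tag{5}$$

Since $H\ge-\alpha$ everywhere, it follows that $H\le\alpha$.

(b) The point on the right of (5) has level $-d$. Applying (5) there, with an index $l$, gives

$$H(x+da)=H(x),\qquad a=p_l+q_l-p_i-q_i.$$

The level is constant on each line in direction $a$. On such a line, that level is therefore a period of $H$.

Now fix any real $\lambda$, and put $\gamma(\theta)=H(x+\theta a)$. Taking $\mu=d-\lambda$ in (4) gives $\gamma=\gamma_1+\gamma_2$, where

$$\gamma_1(\theta)=H(x+\theta a-\lambda p_i),\qquad \gamma_2(\theta)=H\big(x+\theta a-(d-\lambda)q_i\big).$$

The functions $\gamma$, $\gamma_1$ and $\gamma_2$ have periods $d$, $d-\lambda$ and $\lambda$, respectively. Hence

$$\Delta(\theta):=\gamma(\theta+\lambda)-\gamma(\theta)=\gamma_1(\theta+\lambda)-\gamma_1(\theta)$$

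has both $d$ and $d-\lambda$ as periods, and so also has period $\lambda$. It follows that $\gamma(L\lambda)-\gamma(0)=L\Delta(0)$ for every positive integer $L$. As $\gamma$ is bounded, $\Delta(0)=0$.

Thus $H(x+\lambda a)=H(x)$ for all $\lambda$, $i$ and $l$. Equivalently, $G(x)=\sum_wP(w)g_w(x^w+v)$ for every $v\in V$. Applying $M_v$ proves (b).

(c) Let $\sigma_w=2w-\mathbf 1$. In (b), take $x_i^1=c/(2N)+y_i$ and $x_i^0=c/(2N)-y_i$. This gives

$$\alpha=\sum_{w'}P(w')\,\psi_{w'}(c/2+\sigma_{w'}\cdot y)\qquad\text{for all }y\in\mathbb R^N.$$

Fix $w$, replace $y$ by $y+v$, and apply an invariant mean over $v\in\sigma_w^\perp$. The terms for $w$ and $w^c$ are unchanged. For any other $w'$, the map $v\mapsto\sigma_{w'}\cdot v$ sends $\sigma_w^\perp$ onto $\mathbb R$, so the mean of that term does not depend on $y$. This proves (c), with $r=c/2+\sigma_w\cdot y$. ∎

### B. Results for Tests

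**Proof of Proposition 1.** By Lemma 1, Lemma 2 applies with $c=N\tau_0$, for every choice of the noncompliers' outcomes. This gives part 1.

For part 2, suppose $\mathbf z$ and $\mathbf z'$ induce $w$ and $w^c$. Then $z_j+z'_j=1$ on each cluster with compliers, so

$$|2m-J|=\Big|\sum_j(z_j+z_j'-1)\Big|\le J_0.$$

If $J_0<|J-2m|$, it follows that $P(w)>0$ implies $P(w^c)=0$. By Lemma 2(c), each $\psi_w$ with $P(w)>0$ is constant. By Lemma 2(b), $G$ is constant, and so equals $\alpha$.

With equal arms, $R_w-mT(\tau_0)$ is determined by $\mathbf z$ and the noncompliers' outcomes. Part 3 therefore follows from Lemma 2(b).

Finally, the sign test is exact by (1). Taking $x_1^0$ and $x_1^1$ both large makes $T(\tau_0)$ positive at every assignment, which gives power $2\alpha$. ∎

**Proof of Corollary 1.** For each $t$, apply Proposition 1 to the test that rejects when the set omits $t$. By the reverse Fatou lemma, the set contains infinitely many positive integers with probability at least $1-2\alpha$. ∎

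**Proof of Corollary 2.** Let $\boldsymbol\xi$ be standard normal on $\mathbb R^n$. For $h>0$, apply the test to $\mathbf Y+h\boldsymbol\xi$ and average over $\boldsymbol\xi$. The new test has power $\beta_h(\mathbf b,\mathbf e)=\mathrm E\beta(\mathbf b+h\boldsymbol\xi,\mathbf e)$.

This power satisfies the assumed inequalities, since $\mathcal P_\epsilon$ does not restrict $\mathbf b$. It is continuous, since the new test is continuous in $\mathbf Y$. Hence the new test is exact on $\mathcal P_\epsilon$, and Proposition 1 applies to $\beta_h$. As $h\to0$, $\beta_h\to\beta$ at every Lebesgue point of $\beta(\cdot,\mathbf e)$. ∎

### C. Results for Estimators

If $\hat\tau$ is median-unbiased near homogeneity, then $\Phi(t)$ is a test of $\tau=t$ that is exact at level $1/2$ near homogeneity. For this test, write $G(x,t)$, $g_w(y,t)$ and $\psi_w(r,t)$ for the functions of Section A, using the same mean $M$ for every $t$.

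**Lemma 3.** *Let $m=J/2$, and fix a pattern for which $\hat\tau$ is median-unbiased near homogeneity. If $P(w)>0$, then*

$$g_w(y,t)=\psi_w\Big(\sum_iy_i,\,t\Big),\qquad\psi_w(r,t)+\psi_{w^c}(Nt-r,t)=1,$$

*and $\psi_w(r,t)$ is nonincreasing in $r$, with limit $1$ at $-\infty$ and $0$ at $+\infty$.*

*Proof.* Lemmas 1 and 2 apply for each $t$. The function $\psi_w(r,t)$ lies in $[0,1]$ and is nondecreasing in $t$, because $M$ preserves order. Since $\hat\tau$ is finite, $G(x,t)\to1$ as $t\to\infty$. Lemma 2(b) then forces

$$\lim_{t\to\infty}\psi_w(r,t)=1\quad\text{for every }r.\tag{6}$$

Equal arms give $P(w)=P(w^c)$. By Lemma 2(c),

$$\kappa_w(t):=\psi_w(r,t)+\psi_{w^c}(Nt-r,t)$$

does not depend on $r$. Hence $\kappa_w(t)=\sup_r\psi_w(r,t)+\inf_r\psi_{w^c}(r,t)$, which is nondecreasing in $t$. Evaluating Lemma 2(b) at a population with $\tau=t$ gives $\sum_wP(w)\kappa_w(t)=1$. Each $\kappa_w$ is therefore constant. It is at least one by (6), so it equals one.

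Next, for $u>0$,

$$\psi_w(r+Nu,t)\le\psi_w(r+Nu,t+u)=1-\psi_{w^c}(Nt-r,t+u)\le\psi_w(r,t).$$

This proves monotonicity in $r$. The third expression tends to zero as $u\to\infty$ by (6), which gives the limit at $+\infty$. The limit at $-\infty$ follows from $\kappa_w=1$.

Finally, set $x^w=y$ and let every other coordinate of $x$ equal $L$. For $w'\ne w$, we have $R_{w'}(x)\to\infty$ as $L\to\infty$. By Lemma 2(b),

$$P(w)g_w(y,t)\le G(x,t)\longrightarrow P(w)\psi_w\Big(\sum_iy_i,\,t\Big).$$

The same argument for $1-G$, with $L\to-\infty$, gives the reverse inequality. ∎

**Proof of Proposition 2.** First apply Lemma 3 to the pattern in which everyone complies. It gives functions $\psi_{\mathbf z}$ such that $\Phi(t)=\psi_{\mathbf z}(R,t)$ whenever every unit's receipt equals its assignment. They satisfy $\psi_{\mathbf z}(r,t)+\psi_{\mathbf z^c}(nt-r,t)=1$. Define

$$\Psi_{\mathbf z}(r,t)=\psi_{\mathbf z}(mr+n_Tt,\,t).$$

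These functions have the stated symmetry, monotonicity and limits.

Now take any data set $(\mathbf z,\mathbf D,\mathbf Y)$ that can arise under Assumption 3. Choose the pattern, consistent with these data, in which the compliers are exactly the units with $D_{ji}=z_j$. It satisfies Assumption 3, and

$$N=n_C+\sum_j(2z_j-1)D_j.$$

All $m$ control clusters of $\mathbf z$ contain compliers. Hence $\mathbf z$ is the only assignment inducing its vector $w$, and $\mathbf z^c$ is the only one inducing $w^c$.

Choose the compliers' unobserved outcomes so that $\tau=t$. Under $\mathbf z^c$, every unit's receipt equals its assignment, and the difference in outcome totals is $Nt-R$. By Lemma 3 for this pattern, the values of $\Phi(t)$ at $\mathbf z$ and $\mathbf z^c$ sum to one. At the original data, therefore,

$$\Phi(t)=1-\psi_{\mathbf z^c}(Nt-R,t)=\psi_{\mathbf z}\big(R+(n-N)t,\,t\big)=\Psi_{\mathbf z}(T(t),t).\tag{7}$$

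Conversely, (1) and (2) give $\mathrm E\,\Phi(\tau)=1/2$. Under Assumption 3, $T(t)$ is strictly decreasing in $t$. Hence $\hat\tau_{\rm AE}$ satisfies (2) with $\Psi_{\mathbf z}(r,t)=(1-\operatorname{sign}r)/2$. ∎

**Proof of Corollary 3.** By (2), the law of $\hat\tau$ given the data depends on $\mathbf Y$ only through $R$. The vectors $\mathbf Y$ and $\hat\tau_{\rm AE}\mathbf D$ have the same $R$, which proves part 1.

Adding $c$ to all outcomes adds $c(n_T-n_C)/m$ to $T(t)$. The limits of $\Psi_{\mathbf z}$ then give the first claim of part 2. If $n_T=n_C$ at every assignment, exchanging two clusters between arms shows that all sizes agree.

For part 3, let $a_{\mathbf z}$ be the error of $\hat\tau_{\rm AE}$ at $\mathbf z$ in the original population. Under $\mathcal F_t^\pm$, the CACE is $t$ and $\hat\tau_{\rm AE}=t\pm a_{\mathbf z}$. Its risk is thus $\mathrm E\ell(a_{\mathbf Z})$ throughout the family.

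Let $\rho_{\mathbf z}^\pm(t)$ be the risk of $\hat\tau$ under $\mathcal F_t^\pm$, given $\mathbf z$. At that assignment, $\mathcal F_t^+$ and $\mathcal F_{t+2a_{\mathbf z}}^-$ produce the same $\mathbf D$ and $R$, and so the same law of $\hat\tau$. Since $\ell$ is even and convex,

$$\rho_{\mathbf z}^+(t)+\rho_{\mathbf z}^-(t+2a_{\mathbf z})\ge2\ell(a_{\mathbf z}).$$

We may assume the supremum in part 3 is finite, so that these functions are bounded. Apply an invariant mean in $t$, which removes the shift, and then average over $\mathbf z$. The left side is at most twice the supremum, and the right side is $2\mathrm E\ell(a_{\mathbf Z})$. ∎

**Proof of Proposition 3.** For part 1, Proposition 1(2) would give $\mathrm E\,\Phi(t)=1/2$ for all $t$ in a fixed population. This contradicts $\Phi(t)\to1$.

For part 2, consider data in which each cluster has a unit with $D_{ji}=z_j$. The derivation of (7) applies unchanged to such data, with the control units that receive treatment taken to be always-takers.

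Take two data sets, one at $\mathbf z$ and one at $\mathbf z^c$. In both, let $\mathbf Y=\mathbf 0$ and let exactly one unit per cluster have receipt equal to assignment. Computing $n_T$ and $n_C$ at $\mathbf z$, the two statistics are

$$T(t)=t(n_C-J)/m,\qquad T'(t)=t(n_T-J)/m.$$

For $t>0$, the condition $n\ge2J$ gives $T'(t)\ge-T(t)$. Therefore

$$\Phi(t)+\Phi'(t)\le\Psi_{\mathbf z}(T(t),t)+\Psi_{\mathbf z^c}(-T(t),t)=1.$$

The left side tends to two as $t\to\infty$, a contradiction.

For part 3, one of $x_1^0$ and $x_1^1$ is observed with probability $k/J$. Send that coordinate to $+\infty$. Then $\tau\to\infty$, while the data are unchanged whenever the coordinate is unobserved. Hence $\limsup\mathrm P(\hat\tau\ge\tau)\le k/J$.

For the last claim, $T(\tau)$ is affine in $\mathbf Z$ and has mean zero. It can therefore be written as $\sum_jZ_jB_j$ with $\sum_jB_j=0$. Up to a fixed sign, this is the sum of $B_j$ over a uniformly chosen set of $k$ clusters. Such a set can be drawn by partitioning the clusters at random into $J/k$ blocks of size $k$ and picking one block. Every partition has a block with nonnegative sum and a block with nonpositive sum. The claim follows because $\hat\tau_{\rm AE}-\tau$ has the sign of $T(\tau)$. ∎

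**Proof of Proposition 4.** For part 1, let $\boldsymbol\xi\in\mathbb R^n$ and $\zeta\in\mathbb R$ have independent $\mathcal N(0,h^2)$ entries, and define

$$\tilde\tau=\hat\tau(\mathbf Z,\mathbf D,\mathbf Y+\boldsymbol\xi+\zeta\mathbf D)-\zeta.$$

Given the noise, the perturbed data come from a population in $\mathcal P_\epsilon$ with CACE $\tau+\zeta$. So $\tau$ is a median of $\tilde\tau$. Given the perturbed data, $\zeta$ has a continuous law, so $\mathrm P(\tilde\tau=\tau)=0$. Hence $\tilde\tau$ is median-unbiased on $\mathcal P_\epsilon$. It also inherits invariance to the origin, and the nonexistence claims follow.

If $\hat\tau$ is nonrandomized and continuous, then $\tilde\tau\to\hat\tau$ in probability as $h\to0$, at each data set. Thus $\hat\tau$ depends on $\mathbf Y$ only through $R$. Parts 1 and 3 of Corollary 3 used only this fact.

For part 2, fix the noncompliers' outcomes, and let $E_{\mathbf z}(x)$ be the error of $\hat\tau$ at $\mathbf z$. Adding $\lambda$ to a coordinate unobserved under $\mathbf z$ lowers $E_{\mathbf z}$ by $\lambda/N$.

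Suppose the conclusion fails. If $\mathbf z^c\in\mathcal Z$, shrink $\mathcal O$ around the given population so that $E_{\mathbf z^c}$ never vanishes. Among the zeros of $E_{\mathbf z}$ in $\mathcal O$, choose $x^*$ to minimize the size of

$$A=\{\mathbf z'\in\mathcal Z:E_{\mathbf z'}(x^*)=0\}.$$

Then $\mathbf z\in A$ and $\mathbf z^c\notin A$. In a small ball around $x^*$, the errors outside $A$ keep their nonzero signs. By minimality, all errors in $A$ vanish wherever $E_{\mathbf z}$ vanishes in this ball.

Form $x_\lambda$ by adding a small $\lambda$ to a fixed coordinate of $x^*$ that is unobserved under $\mathbf z$. Any $\mathbf z'\in A$ agrees with $\mathbf z$ on some cluster, so some coordinate is unobserved under both. Subtracting $\lambda$ from that coordinate of $x_\lambda$ restores $E_{\mathbf z}=0$, and hence $E_{\mathbf z'}=0$. It follows that $E_{\mathbf z'}(x_\lambda)=-\lambda/N$ for every $\mathbf z'\in A$. For small $\lambda>0$, we obtain

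$$\mathrm P_{x_\lambda}(\hat\tau<\tau)+\mathrm P_{x_{-\lambda}}(\hat\tau>\tau)=1+\mathrm P(\mathbf Z\in A)>1.$$

Both terms on the left are at most $1/2$, a contradiction. ∎
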